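\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{pf}[1][Proof]
{\par\smallskip\noindent\hspace{1em}{\it #1:} }
{\hspace*{\fill}$\blacksquare$\par\smallskip}

\begin{document}

\title{A Short Proof of the Tree-Based Upper Bound for Finite LDPC Codes on Binary Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For iterative decoding on binary erasure channels (BECs), Wang, Kulkarni, and Poor gave a tree-growing algorithm that upper bounds the bit error rate (BER) of any fixed, finite low-density parity-check (LDPC) code. A short, self-contained proof of their theorem is given, valid for every order of growing the tree and every erasure probability. The tree is evaluated directly on a stopping set, and its repeated inputs are made independent one variable at a time. Neither a correlation inequality nor a comparison with the full decoding tree is needed. The same method shows that the algorithm is a narrowing search, and that under any breadth-first order the bound is, after finitely many steps, within a factor of the BER that does not depend on the erasure probability. No claim about efficiency is made.
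\end{abstract}

\section{Introduction}

Under iterative decoding on a binary erasure channel (BEC), a bit of a fixed, finite low-density parity-check (LDPC) code stays erased exactly when the erased positions include a stopping set through that bit \cite{Di}. It is hard to turn this description into a value for the bit error rate (BER). Finding the stopping distance is already NP-hard \cite{KS}, a partial list of bad patterns gives only a lower bound \cite{Richardson}, and the sum-product expressions behind the upper bounds of \cite{Yedidia} grow quickly with the code length.

Wang, Kulkarni, and Poor \cite{WKP} instead grow a decoding tree leaf by leaf, and restructure it when a repeated input would invalidate the usual probability recursion. Their main theorem says that the output is always an upper bound on the BER. They also state that the algorithm is a narrowing search for stopping sets, and that a suitable order of the leaves makes the bound tight in asymptotic order. These results are developed at full length in \cite{WKPlong,WKPjournal}. The ingredients named in \cite{WKP} are the positive correlation of monotone functions (Harris's inequality \cite{Harris}), properties of youngest common ancestors, and an argument that reveals the decoding tree incrementally.

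This paper proves Theorems~1--3 and Corollary~1 of \cite{WKP}, for the same algorithm and under the same numbers. There are three simplifications.
\begin{itemize}
\item Tree revealing is replaced by one evaluation. If the inputs \emph{and the unexpanded leaves} take their values from a stopping set, no step of the algorithm changes the value of the root.
\item The correlation inequality and the rule-by-rule tracking of asymptotic orders are both replaced by $\epsilon\le 1-(1-\epsilon)^r\le r\epsilon$.
\item No special order of the leaves has to be designed. One decreasing integer shows that every breadth-first order works.
\end{itemize}
This comparison is with the argument as described in \cite{WKP}; the detailed proofs in \cite{WKPlong,WKPjournal} were not available for a line-by-line comparison.

Several ideas below are borrowed. Lemma~\ref{lem:dec} is the property that the pivoting rule of \cite{WKP} was designed to secure, and is called decomposability in \cite{Darwiche}. Making copies independent one variable at a time, as in Lemma~\ref{lem:eval}, is the method of McDiarmid's percolation comparison \cite{McDiarmid} and of the dissociation bounds of Gatterbauer and Suciu \cite[Theorem~4.8]{GS}. Exponential weights are a standard device in termination proofs; the process treated here resembles the hydra game of \cite{KP}. Everything that is used is proved below.

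\section{Boolean Expressions and Stopping Sets}

A code has bits $1,\dots,n$ and finitely many checks, each regarded as a set of bits. Sparsity is not assumed. Write $x_j=1$ if bit $j$ is erased and $x_j=0$ otherwise. The $x_j$ are independent with $\EE\{x_j\}=\epsilon_j\in[0,1]$; the usual BEC has $\epsilon_j=\epsilon$ for all $j$. Binary vectors are identified with their supports. In Boolean expressions, products denote {\sf AND} and sums denote {\sf OR}, the empty sum being $0$.

The iterative decoder starts with all messages equal to $1$. Bit $j$ sends to a check the {\sf AND} of $x_j$ and the messages from its other checks. A check sends to a bit the {\sf OR} of the messages from its other bits. Messages never increase, so they settle. Let $f_i(\bx)$ be the {\sf AND} of $x_i$ and all final messages entering bit $i$. This is the output of the infinite decoding tree, and $p_i=\EE\{f_i\}$ is the BER of bit $i$.

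A vector $\bs$ is a \emph{stopping set} if no check meets it in exactly one bit, that is, if
\begin{equation}
s_j\cdot\sum_{k\in c\setminus\{j\}}s_k=s_j
\quad\text{for all checks $c$ and all $j\in c$.}
\label{eq:stop}
\end{equation}
Let $\bS_i$ be the set of erasure patterns that contain a stopping set $\bs$ with $s_i=1$. The following fact is standard \cite{Di}.

\begin{observation}\label{obs:stop}
$f_i(\bx)=1$ if and only if $\bx\in\bS_i$.
\end{observation}
\begin{pf}
If $\bs\le\bx$ is a stopping set, then by induction every message entering or leaving a bit of $\bs$ stays $1$. Conversely, $S=\{j:f_j(\bx)=1\}$ is a stopping set inside $\bx$. Indeed, if $j\in S\cap c$, then $c$ sends $1$ to $j$, so some other bit $k$ sends $1$ to $c$. Since $j$ sends $1$ to $c$, the check also sends $1$ to $k$. Hence $k\in S$.
\end{pf}

A \emph{tree} $\TT$ is a finite rooted tree of {\sf AND} gates (variable nodes) and {\sf OR} gates (check nodes), with two kinds of terminals. An \emph{input} carries a variable $x_j$ or a constant $0$ or $1$. A \emph{leaf} stands for a variable node that has not yet been expanded. Setting every leaf to $1$ gives a monotone Boolean function $F_\TT(\bx)$.

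A subtree \emph{contains} $x_j$ if one of its inputs carries $x_j$; leaves do not count. A tree is \emph{decomposable} if no {\sf AND} gate has two children whose subtrees contain the same variable.

\section{The Tree-Based Upper Bound}

\subsection{Rules 0 and 1 -- Independent Evaluation}

Give the number $\epsilon_j$ to each input carrying $x_j$, its own value to each constant, and $1$ to each leaf. A gate whose children have numbers $q_1,\dots,q_m$ gets the real number $\prod_a q_a$ if it is an {\sf AND} gate, and $1-\prod_a(1-q_a)$ if it is an {\sf OR} gate. Let $\UB(\TT)$ be the number at the root.

\begin{lemma}\label{lem:eval}
Let $\TT$ be decomposable, with $r_j$ inputs carrying $x_j$, and put $C(\TT)=\prod_j\max(1,r_j)$. Then
\[
\EE\{F_\TT\}\le\UB(\TT)\le C(\TT)\,\EE\{F_\TT\}.
\]
\end{lemma}
\begin{pf}
Set the leaves to $1$. For $0\le j\le n$, let $Q_j$ be the probability that the root is $1$ in the following experiment. The inputs carrying $x_k$ receive separate Bernoulli$(\epsilon_k)$ draws if $k\le j$, and share one such draw if $k>j$. All draws are independent. Then $Q_0=\EE\{F_\TT\}$. Also $Q_n=\UB(\TT)$, because in the last experiment the children of each gate are independent.

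To compare $Q_{j-1}$ with $Q_j$, condition on the inputs not carrying $x_j$, which have the same law in both experiments. Every node now computes either a constant or an {\sf OR} of some of the $x_j$-inputs. This form is clearly preserved by {\sf OR} gates. It is preserved by {\sf AND} gates because all their children but at most one are constant.

If the root is constant, the two conditional probabilities agree. If it is an {\sf OR} of $r$ inputs, where $1\le r\le r_j$, they are $\epsilon_j$ and $1-(1-\epsilon_j)^r\in[\epsilon_j,r\epsilon_j]$. Hence $Q_{j-1}\le Q_j\le\max(1,r_j)\,Q_{j-1}$ for every $j$, which proves the lemma.
\end{pf}

\subsection{Rule 2 -- Pivoting}

Let $A$ be the subtree at an {\sf AND} gate $u$. For $b\in\{0,1\}$, let $A_b$ be a copy of $A$ in which every input carrying $x_j$ is replaced by the constant $b$. To \emph{pivot at $u$ on $x_j$} is to make the replacement
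\begin{equation}
A\ \longrightarrow\ A_0+x_j\cdot A_1 .
\label{eq:pivot}
\end{equation}
As in \cite[Fig.~3]{WKP}, the sum is a new {\sf OR} gate, and the factor $x_j$ is an extra input of the top gate of $A_1$.

Whatever values the leaves are given, the two sides of (\ref{eq:pivot}) are equal, provided that copies of a leaf keep its value. For $x_j=0$ both sides are $A_0$. For $x_j=1$ both are $A_1$, since $A_0\le A_1$.

\subsection{The Algorithm and Its Correctness}

Each leaf records the walk $j_0,c_1,j_1,\dots,c_g,j_g$ in the Tanner graph that produced it, starting from the target bit $j_0=i$. Call $g$ its \emph{level}, $j_g$ its \emph{label}, and $c_g$ its \emph{parent check}. The initial leaf has no parent check. A copy of a leaf records the same walk. To \emph{expand} a leaf with label $j$ is to replace it by the {\sf AND} gate
\begin{equation}
x_j\cdot\prod_{c}\ \sum_{k\in c\setminus\{j\}}\langle c,k\rangle .
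\label{eq:expand}
\end{equation}
Here $x_j$ is a new input, $c$ runs over the checks containing $j$ other than the parent check, and $\langle c,k\rangle$ is a new leaf whose walk is the old one followed by $c,k$.

\begin{algorithm}[t]
\caption{The tree-based bound of \cite{WKP} for bit $i$.}
\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $\TT$ be a single leaf with label $i$ and level $0$.
\REPEAT
\STATE The leaf-finding (LF) module picks a leaf. Let $j$ be its label.
\STATE Expand this leaf by (\ref{eq:expand}).
\IF{an older input carries $x_j$}
\STATE Let $u$ be the youngest ancestor of the new input that has an older $x_j$-input below it.
\STATE If $u$ is an {\sf AND} gate, pivot at $u$ on $x_j$.
\ENDIF
\UNTIL{the size limit is exceeded or no leaf remains.}
\STATE Output $\UB(\TT)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} restates the algorithm of \cite{WKP} in this notation. The expansion is written before the pivot so that both copies of the new node receive their children. A pivot hardwires the inputs present at that moment. The reading in which it also hardwires future inputs is covered in Section~\ref{sec:inherit}.

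Let $\TT_t$ be the tree after $t$ steps, with $\TT_{t+1}=\TT_t$ if no leaf remains. Put
\[
\UB_{i,t}=\UB(\TT_t),\qquad
\bX_t=\{\bx:F_{\TT_t}(\bx)=1\}.
\]

\begin{theorem}[The Upper Bound]\label{thm:ub}
For every LF module, every $t$, and all erasure probabilities, $p_i\le\UB_{i,t}$.
\end{theorem}

\begin{theorem}[Narrowing]\label{thm:narrow}
For every LF module and every $t$, $\bS_i\subseteq\bX_{t+1}\subseteq\bX_t$.
\end{theorem}

In \cite{WKP}, the set $\bS_i$ is written informally as the set of all stopping sets. It has to be understood as here, since $\bX_t$ is closed under adding erasures, and for $t\ge1$ all its members have $x_i=1$.

\begin{pf}[Proof of Theorem~\ref{thm:narrow}]
With all leaves set to $1$, an expansion replaces a $1$ by a value that is at most $1$, and a pivot preserves the value of the root. Hence $\bX_{t+1}\subseteq\bX_t$.

Now let $\bs$ be a stopping set with $s_i=1$. Take $\bx=\bs$, and give every leaf with label $j$ the value $s_j$. The root starts at $s_i=1$. By (\ref{eq:stop}), the gate (\ref{eq:expand}) has the value $s_j$ of the leaf it replaces. Pivots also preserve the value of the root, so the root is $1$ at all times. It remains $1$ if the leaves are raised to $1$ and $\bs$ is raised to any $\bx\ge\bs$. Thus $\bS_i\subseteq\bX_t$ for all $t$.
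\end{pf}

\begin{lemma}\label{lem:dec}
Every $\TT_t$ is decomposable.
\end{lemma}
\begin{pf}
The tree $\TT_0$ has no gates. An expansion adds just one input, carrying $x_j$, which is harmless if no other input carries $x_j$. Otherwise consider $u$. The gates strictly between the new input and $u$ have only one $x_j$-input below them. The subtrees at $u$ and at its ancestors contain the same variables as before. So decomposability can fail only at $u$, only through $x_j$, and only if $u$ is an {\sf AND} gate. In that case the algorithm pivots. Neither $A_0$ nor $A_1$ contains $x_j$, so $A_0+x_jA_1$ is decomposable. It contains the same variables as $A$, so the gates above it are unaffected.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:ub}]
Observation~\ref{obs:stop} and Theorem~\ref{thm:narrow} give $f_i\le F_{\TT_t}$. By Lemmas~\ref{lem:eval} and~\ref{lem:dec},
$p_i\le\EE\{F_{\TT_t}\}\le\UB_{i,t}$.
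\end{pf}

\section{Tightness and Related Topics}

\subsection{Breadth-First Leaf-Finding}

Call an LF module \emph{breadth-first} if it always picks a leaf of smallest level, with ties broken arbitrarily. Every such module is optimal in the sense of \cite[Theorem~3]{WKP}.

\begin{theorem}[Optimality]\label{thm:opt}
For a breadth-first LF module run without a size limit, there is a finite $t_0$ such that $\bX_t=\bS_i$ for all $t\ge t_0$.
\end{theorem}
\begin{pf}
\emph{Each level is exhausted.} This needs proof because pivots duplicate leaves. Let $g$ be the smallest level present. Give weight $2$ to the leaves of level $g$ and weight $0$ to all other terminals. A gate whose children have total weight $\sigma$ gets weight $\sigma$ if it is an {\sf OR} gate, and $3^\sigma$ if it is an {\sf AND} gate.

Expanding a leaf of level $g$ lowers its weight from $2$ to $3^0=1$, and so lowers the weight of each of its ancestors. Suppose that a pivot follows at an ancestor $u$ whose weight before the step was $3^\sigma$. The two copies then have total weight at most $2\cdot3^{\sigma-1}<3^\sigma$. Thus every step lowers the weight of the root, a nonnegative integer, until no leaf of level $g$ is left. No leaf of smaller level is created. Hence, from some time $t_0$ on, no leaf has level less than $n$.

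\emph{Level $n$ suffices.} Fix $\bx\notin\bS_i$. As in the peeling decoder \cite{Luby}, repeatedly delete from $\bx$ a bit that is the only remaining bit of some check. What is left is a stopping set, so it omits $i$. Put $\tau(j)=0$ if $x_j=0$, put $\tau(j)=m$ if $j$ is the $m$th bit deleted, and put $\tau(j)=\infty$ otherwise. Then $\tau(i)<\infty$.

Evaluate the trees at $\bx$, giving a leaf the value $0$ if its walk satisfies
\begin{equation}
\tau(j_0)>\tau(j_1)>\dots>\tau(j_g),
\label{eq:desc}
\end{equation}
and the value $1$ otherwise. The initial leaf has value $0$. Suppose a leaf with value $0$ and label $j$ is expanded. Since $\tau(j)$ is finite, either $x_j=0$, or some check $c\ni j$ has $\tau(k)<\tau(j)$ for all its other bits $k$. By (\ref{eq:desc}), such a $c$ is not the parent check, and all its new leaves have value $0$. In both cases (\ref{eq:expand}) has value $0$. So no expansion raises a value, and the root is $0$ at all times.

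A walk satisfying (\ref{eq:desc}) has distinct bits, so its level is less than $n$. For $t\ge t_0$ all leaves therefore have value $1$, and $F_{\TT_t}(\bx)=0$. This proves $\bX_t\subseteq\bS_i$, and Theorem~\ref{thm:narrow} gives the reverse inclusion.
\end{pf}

\begin{corollary}[Order Tightness]\label{cor:tight}
For a breadth-first LF module and each $t\ge t_0$,
\[
p_i\le\UB_{i,t}\le C(\TT_t)\,p_i
\]
for all erasure probabilities. The factor $C(\TT_t)$ does not depend on them.
\end{corollary}
\begin{pf}
By Theorem~\ref{thm:opt} and Observation~\ref{obs:stop}, $F_{\TT_t}=f_i$. Apply Lemmas~\ref{lem:eval} and~\ref{lem:dec}.
\end{pf}

\subsection{Frame Errors and Composite Bounds}

Since the $\epsilon_j$ may differ, the two extensions in \cite{WKP} are included. For the frame error rate, add a bit $0$ with $\epsilon_0=1$ and one check containing all $n+1$ bits. The stopping sets through bit $0$ are the nonempty stopping sets of the original code with $0$ adjoined, so $p_0$ is the frame error rate. For the composite bound, conditioning on the values of some $x_j$ amounts to setting those $\epsilon_j$ to $0$ or $1$.

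\subsection{Inherited Constants}\label{sec:inherit}

Rule~2 can also be read as fixing $x_j=b$ in the part of $A_b$ that is yet to be built. Each leaf then carries a list of fixed values, initially empty, which it passes to its descendants. A pivot on $x_j$ adds $x_j=b$ to the list of every leaf of $A_b$ that has no entry for $x_j$. When a leaf whose own variable is on its list is expanded, the new input is the listed constant, and no pivot occurs.

Theorems~\ref{thm:ub}--\ref{thm:opt} and Corollary~\ref{cor:tight} hold for this version as well. The two lemmas, the inclusion $\bX_{t+1}\subseteq\bX_t$, and the weight argument are unaffected by constant inputs. Only the two assignments of values to leaves need a change.

In the proof of Theorem~\ref{thm:narrow}, reset to $0$ every leaf whose list disagrees with $\bs$. Expanding such a leaf cannot lower its value, and the other leaves expand as before. In a pivot on $x_j$, the branch with $b=s_j$ has the same value as $A$. So the root stays $1$.

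In the proof of Theorem~\ref{thm:opt}, reset to $1$ every leaf whose list has a $1$ where $\bx$ has a $0$. A leaf that still has value $0$ expands to value $0$ as before, since its new input is at most $x_j$ and its new leaves are not reset. A pivot on $x_j$ resets leaves only in $A_1$, and only when the factor $x_j$ in front of $A_1$ is $0$. So the root stays $0$.

\section{Conclusion \& Future Directions}

The upper bound of \cite{WKP} follows from two facts: the value of the tree on a stopping set never changes, and a decomposable tree is constant or an {\sf OR} as a function of the copies of any one variable. Order tightness needs in addition only that the leaves of the first $n$ levels be exhausted, which every breadth-first module achieves. The resulting bounds on $t_0$ and $C(\TT_t)$ are very large, and the complexity statements and experiments of \cite{WKP} have not been revisited. Useful bounds on these two quantities for the LF modules used in practice would be of interest.

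\end{document}
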